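# A short closed-loop analysis of stochastic economic MPC for Markovian switching systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sopasakis, Herceg, Patrinos and Bemporad (2016) bound the asymptotic average cost of economic model predictive control (EMPC) for Markovian switching systems with compact constraints and a one-step controllability property. We give a short proof, based on a terminal cost that leaves the controller unchanged. Under exactly their assumptions, we obtain the bound for the average of the expected costs. If the stage cost is bounded on the constraint sets, for instance if it is continuous, we obtain the bound as they state it, and even almost surely. A counterexample shows that their statement is false for general lower semicontinuous costs. Their mean square stability theorems, which assume strict dissipativity with a quadratic margin, follow by summation and need no bound on the cost.

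## 1. Introduction

### 1.1 Background and motivation

For deterministic systems, EMPC with suitable terminal conditions performs on average at least as well as the best steady state, and it is stabilizing under strict dissipativity (Angeli et al., 2012; Amrit et al., 2011). Sopasakis et al. (2016), cited below as [SHPB], extend this theory to systems driven by a finite Markov chain. Their central result, Theorem 6, allows each mode its own optimal steady state. It asserts that

$$
J:=\mathbb E\Big[\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\ell(x_k,u_k,\theta_k)\Big]\le \ell_\infty, \tag{1}
$$

where $\ell_\infty$ is the long-run cost of always steering to the steady state of the most likely next mode.

Their proof constructs a shifted policy and derives a drift inequality with a mode-dependent right-hand side. It then uses Fatou's lemma, the convergence theorem for Markov chains and a lemma of Patrinos et al. (2014). Its last step telescopes a sum of conditional expectations under a pathwise lower limit. This drops a martingale term, so completing the argument would also take a strong law for martingales.

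Chatterjee and Lygeros (2015) and Schießl et al. (2025, 2026) give related bounds for systems with independent noise. These concern averages of expected costs, so the limit is outside the expectation. We know of no other proof of (1).

### 1.2 Contributions

The controller cannot influence the modes, so any function of the modes may be added to its objective. A suitable choice reduces the analysis to one inequality, $\mathcal TG\le G+\ell_\infty$, for a monotone operator $\mathcal T$. This gives recursive feasibility and a supermartingale in the same line. The whole proof consists of Lemma 3, Proposition 4 and Theorem 5. It needs no shifted policy and quotes no limit theorem for Markov chains or martingales.

The same inequality covers terminal regions. It also gives mean square stability without the two rotated problems and the external Lyapunov theorem used in [SHPB].

One qualification is unavoidable. We prove (1) for stage costs that are bounded on the compact constraint sets, a hypothesis absent from [SHPB]. Proposition 6 shows that their Theorem 6, and its terminal-region version Theorem 17, are false without some such hypothesis.

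The individual tools are classical. Monotonicity of dynamic programming underlies the average cost bounds of Odoni (1969) and Hernández-Lerma and Lasserre (1990). It is a standard route to MPC stability (Mayne et al., 2000), including for switching systems (Patrinos et al., 2014). We apply it to post-decision states (Powell, 2007). Forming a martingale from a Poisson equation to study pathwise costs is due, in control, to Mandl (1974). The exponential moment estimate is a crude form of that of Hoeffding (1963) and Azuma (1967). Our contribution is the reduction in Lemma 3, the shorter analysis it allows, and the counterexample.

### 1.3 Notation and mathematical preliminaries

The modes $\theta_k$ form a Markov chain on $\mathcal N=\{1,\dots,\nu\}$ with transition matrix $P=(p_{ij})$. Let $\mathcal C(i)=\{j:p_{ij}>0\}$, and let $\mathrm{bet}(i)$ be a fixed maximizer of $j\mapsto p_{ij}$. The all-ones vector is $\mathbf 1$, and $\mathfrak F_k=\sigma(\theta_0,\dots,\theta_k)$.

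We fix the initial pair $(x_0,\theta_0)$; a random initial mode is handled by conditioning. Finite mode histories of probability zero are discarded. An $\mathfrak F_k$-measurable real variable takes finitely many values, so it is integrable.

## 2. Stochastic Economic Model Predictive Control

### 2.1 System dynamics

The plant and its constraints are

$$
x_{k+1}=f(x_k,u_k,\theta_k),\qquad (x_k,u_k)\in Y_{\theta_k}\subseteq\mathbb R^n\times\mathbb R^m. \tag{2}
$$

The next two assumptions are those of [SHPB, Theorem 6].

**Assumption 1 (Well-posedness).** For each mode $i$, the set $Y_i$ is nonempty and compact, and $f(\cdot,\cdot,i)$ is continuous. The cost $\ell(\cdot,\cdot,i)$ is real-valued, nonnegative, lower semicontinuous (lsc), and level-bounded in $u$ locally uniformly in $x$. The chain is irreducible and aperiodic.

Our proofs use neither level-boundedness nor aperiodicity. Let $\pi$ be the stationary distribution, written as a row vector. An *optimal steady state* $(x_s^i,u_s^i)$ minimizes $\ell(x,u,i)$ over the pairs in $Y_i$ with $f(x,u,i)=x$.

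**Assumption 2 (Controllability).** For all $i,j\in\mathcal N$ there is an input $\bar u^{i,j}$ with $(x_s^i,\bar u^{i,j})\in Y_j$ and $f(x_s^i,\bar u^{i,j},j)=x_s^{\mathrm{bet}(j)}$.

For a horizon $N\ge1$, the constant in (1) is $\ell_\infty:=\sum_i\pi_i\ell_N(i)$, where

$$
\ell_N(i):=\mathbb E\big[\ell\big(x_s^{\mathrm{bet}(\theta_{N-1})},\bar u^{\mathrm{bet}(\theta_{N-1}),\theta_N},\theta_N\big)\,\big|\,\theta_0=i\big].
$$

### 2.2 Model predictive control

Given a terminal function $G:\mathbb R^n\times\mathcal N\to[0,\infty]$, consider

$$
\mathbb P_G(x,i):\quad V^\star(x,i)=\inf\ \mathbb E\Big[\sum_{k=0}^{N-1}\ell(x_k,u_k,\theta_k)+G(x_N,\theta_{N-1})\Big].
$$

The infimum is over $\mathfrak F_k$-measurable inputs $u_k$ satisfying (2) from $(x_0,\theta_0)=(x,i)$. The problem is *feasible* if its value is finite. If $G$ is lsc in $x$, a feasible problem has a minimizer, since it minimizes an lsc function of finitely many inputs over a compact set. At time $k$ the controller applies the first input of a chosen minimizer of $\mathbb P_G(x_k,\theta_k)$.

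Problem $\mathbb P$ of [SHPB] has no terminal cost and imposes $x_N=x_s^{\mathrm{bet}(\theta_{N-1})}$. It is the case where $G(x,i)$ is $0$ at $x=x_s^{\mathrm{bet}(i)}$ and $\infty$ elsewhere.

With $\inf\emptyset=\infty$, define

$$
(\mathcal TG)(x,i):=\sum_{j\in\mathcal C(i)}p_{ij}\inf_{u:\,(x,u)\in Y_j}\big\{\ell(x,u,j)+G(f(x,u,j),j)\big\},
\qquad W:=\mathcal T^{N-1}G.
$$

Inputs on different branches of the scenario tree are chosen independently. By backward induction, $\mathcal T^rG$ is therefore the least expected cost of the last $r$ stages and the terminal term, given the current state and the previous mode. Hence

$$
V^\star(x,i)=\inf_{u:\,(x,u)\in Y_i}\big\{\ell(x,u,i)+W(f(x,u,i),i)\big\}, \tag{3}
$$

and the first input of any minimizer of $\mathbb P_G(x,i)$ attains this infimum.

The analysis rests on the inequality

$$
\mathcal TG\le G+g,\qquad g\in\mathbb R. \tag{4}
$$

**Lemma 3.** *Under Assumptions 1 and 2, problem $\mathbb P$ has the same feasible policies and minimizers as some $\mathbb P_G$, where $G$ takes finitely many values and satisfies (4) with $g=\ell_\infty$.*

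**Proof.** Put $c_i=\sum_jp_{ij}\,\ell(x_s^{\mathrm{bet}(i)},\bar u^{\mathrm{bet}(i),j},j)$. Then $\ell_N=P^{N-1}c$, so $\ell_\infty=\pi c$. By irreducibility, the kernel of $I-P$ is spanned by $\mathbf 1$, so its range is the whole hyperplane $\{v:\pi v=0\}$. Thus the Poisson equation

$$
c+Ph=h+\ell_\infty\mathbf 1
$$

has a solution $h$. Adding a multiple of $\mathbf 1$ makes $h\ge0$.

Let $G(x,i)=h_i$ at $x=x_s^{\mathrm{bet}(i)}$, and $G(x,i)=\infty$ elsewhere. This adds $\mathbb E[h_{\theta_{N-1}}]$ to the objective of $\mathbb P$, a number independent of the policy. Inequality (4) is trivial where $G=\infty$. At the remaining points, the inputs of Assumption 2 give

$$
(\mathcal TG)(x_s^{\mathrm{bet}(i)},i)\le c_i+(Ph)_i=h_i+\ell_\infty. \qquad\square
$$

### 2.3 Recursive feasibility

Along the closed loop, write

$$
L_k=\ell(x_k,u_k,\theta_k),\qquad S_T=\sum_{k=0}^{T-1}L_k,\qquad W_k=W(x_{k+1},\theta_k).
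$$

Both $L_k$ and $W_k$ are nonnegative and $\mathfrak F_k$-measurable.

**Proposition 4.** *Let (4) hold, let feasible instances of $\mathbb P_G$ have minimizers, and let $\mathbb P_G(x_0,\theta_0)$ be feasible. Then every $\mathbb P_G(x_k,\theta_k)$ is feasible, and*

$$
Z_k:=\sum_{t=0}^k(L_t-g)+W_k\quad\text{satisfies}\quad \mathbb E[Z_{k+1}\mid\mathfrak F_k]\le Z_k.
$$

**Proof.** The operator $\mathcal T$ is monotone and commutes with adding constants. Applying $\mathcal T^{N-1}$ to (4) gives $\mathcal TW\le W+g$. If the problem at time $k$ is feasible, then $L_k+W_k=V^\star(x_k,\theta_k)<\infty$ by (3). Again by (3),

$$
\sum_{j\in\mathcal C(\theta_k)}p_{\theta_kj}V^\star(x_{k+1},j)=(\mathcal TW)(x_{k+1},\theta_k)\le W_k+g<\infty.
$$

So the problem at time $k+1$ is feasible for every possible next mode, and the left-hand side equals $\mathbb E[L_{k+1}+W_{k+1}\mid\mathfrak F_k]$. $\square$

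### 2.4 Performance assessment

**Theorem 5 (Asymptotic performance).** *Let Assumptions 1 and 2 hold, and let $\mathbb P(x_0,\theta_0)$ be feasible. Then $\mathbb P$ remains feasible in closed loop, and the following hold.*

1. *The sequence $\mathbb E[S_T]-T\ell_\infty$ is bounded above. In particular, $\limsup_T\mathbb E[S_T]/T\le\ell_\infty$.*
2. *If each $\ell(\cdot,\cdot,i)$ is bounded on $Y_i$, then $\limsup_TS_T/T\le\ell_\infty$ almost surely. In particular, $J\le\ell_\infty$.*

**Proof.** Apply Proposition 4 with $G$ from Lemma 3 and $g=\ell_\infty$. Since $S_T-Tg\le Z_{T-1}$ and $\mathbb E[Z_{T-1}]\le Z_0$, part 1 follows.

For part 2, let $M$ bound the stage costs on the constraint sets and the finite values of $G$. Each application of $\mathcal T$ raises the bound on the finite values by at most $M$, so $0\le W_k\le NM$. Hence $|Z_{k+1}-Z_k|\le C$ for some constant $C>0$.

Fix $T\ge1$ and put $y_k=(Z_{k+1}-Z_k)/(C\sqrt T)$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\mathbb E[e^{y_k}\mid\mathfrak F_k]\le1+1/T$. Conditioning successively shows that

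$$
Q_T:=\exp\frac{Z_{T-1}-Z_0}{C\sqrt T}\quad\text{satisfies}\quad\mathbb E[Q_T]\le(1+1/T)^{T-1}\le e.
$$

So $\sum_TQ_T/T^2$ has finite mean. Almost surely, then, $Q_T\le T^2$ for all large $T$, which gives

$$
S_T\le Tg+Z_0+2C\sqrt T\ln T.
$$

Divide by $T$. $\square$

Beyond Proposition 4, the only property of $G$ used here is that its finite values are bounded, and only in part 2.

For unbounded costs, part 1 and Fatou's lemma still give $J\le\ell_\infty$ whenever $S_T/T$ converges almost surely. In general the bound fails.

**Proposition 6.** *There is a scalar system with two modes that satisfies Assumptions 1 and 2, and for which $\ell_\infty=1$ but $J\ge2$, with $N=2$ and a feasible initial state.*

**Proof.** Let the modes be independent, equal to $2$ with probability $1/8$ and to $1$ otherwise. Let $f(x,u,i)=u$ and $\xi_k=(-1)^k(1+2^{-k})$. Take $Y_1=Y_2=Y$, where $Y$ consists of the isolated points

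$$
(0,0),\qquad(\xi_k,\xi_{k+1}),\qquad(\xi_k,0)\qquad(k\ge0)
$$

and their four accumulation points $\pm(1,-1)$ and $\pm(1,0)$. This set is compact.

Let $a_k=2k$ for $k\in\{1,2,4,8,\dots\}$, and $a_k=0$ otherwise. Since $\sum_{t\le k}a_t\le4k$, the numbers

$$
r_k=\frac k2-\frac18\sum_{t\le k}a_t
$$

are nonnegative. Define

$$
\ell(0,0,i)=1,\qquad\ell(\xi_k,\xi_{k+1},i)=(i-1)a_k,\qquad\ell(\xi_k,0,i)=(i-1)a_k+r_k.
$$

Set $\ell=0$ at the four accumulation points, and $\ell=|u|+1/\operatorname{dist}((x,u),Y)$ off $Y$.

The restriction of $\ell$ to $Y$ is lsc. Off $Y$ it is continuous, and it tends to infinity on approaching $Y$. So $\ell$ is real-valued, nonnegative and lsc, and the term $|u|$ gives level-boundedness. The only steady state is $(0,0)$. Thus both assumptions hold, with $\bar u^{i,j}=0$ and $\ell_\infty=1$.

In $\mathbb P(\xi_k,i)$ the terminal constraint forces $u_1=0$, which leaves two policies. The choice $u_0=0$ costs $(i-1)a_k+r_k+1$. The choice $u_0=\xi_{k+1}$ costs

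$$
(i-1)a_k+\tfrac18a_{k+1}+r_{k+1}=(i-1)a_k+r_k+\tfrac12,
$$

so it is the unique minimizer. From $x_0=\xi_0$ we therefore get $x_k=\xi_k$ and $L_k=(\theta_k-1)a_k$.

By independence, almost surely $\theta_k=2$ for infinitely many powers of two $k$. For each such $k$ we have $S_{k+1}\ge2k$. Hence $\limsup_TS_T/T\ge2$ almost surely. $\square$

### 2.5 Mean square stability

The closed loop is *mean square stable* if $\mathbb E\|x_k\|^2\to0$ from every feasible initial pair. The following is implied by Assumptions 7, 10 and 12 of [SHPB].

**Assumption 7 (Strict stochastic dissipativity).** The pair $(x_s^i,u_s^i)=(0,0)$ is an optimal steady state of every mode, with cost $\ell_s$. There are $\gamma>0$ and $\lambda:\mathbb R^n\times\mathcal N\to\mathbb R$, lsc in $x$, such that along the closed loop

$$
\mathbb E[\lambda(x_{k+1},\theta_{k+1})\mid\mathfrak F_k]-\lambda(x_k,\theta_k)\le L_k-\ell_s-\gamma\|x_k\|^2. \tag{5}
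$$

A mode-dependent value $\ell_s(\theta_k)$ in (5) is also covered. Adding $\max_j\ell_s(j)-\ell_s(i)$ to $\ell(\cdot,\cdot,i)$ makes it constant without changing the controller.

**Theorem 8** ([SHPB, Theorem 13]). *Under Assumptions 1 and 7, the closed loop of $\mathbb P$ satisfies $\sum_k\mathbb E\|x_k\|^2<\infty$ from every feasible initial pair. In particular, it is mean square stable.*

**Proof.** Assumption 2 holds with $\bar u^{i,j}=0$, and then $\ell_\infty=\ell_s$. Taking expectations in (5) and summing gives

$$
\gamma\sum_{k=0}^{T-1}\mathbb E\|x_k\|^2\le\big(\mathbb E[S_T]-T\ell_s\big)+\lambda(x_0,\theta_0)-\mathbb E[\lambda(x_T,\theta_T)].
$$

The bracket is bounded above by part 1 of Theorem 5. By feasibility, $x_T$ lies in the projection of $\bigcup_iY_i$. This is a compact set, on which $\lambda$ is bounded below. $\square$

Summing the dissipation inequality is the usual way to bound average costs from below (Angeli et al., 2012; Schießl et al., 2026, Theorem 4.6). Here we simply retain the term $\gamma\|x_k\|^2$.

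## 3. Uniform Invariance and Terminal Constraints

The second scheme of [SHPB], problem $\mathbb P_T$, has a terminal constraint $x_N\in X^f_{\theta_N}$ and a terminal cost $V_f(x_N,\theta_N)$. The modes share a steady-state cost $\ell_s$.

Throughout this section, $V_f:\mathbb R^n\times\mathcal N\to\mathbb R$ is lsc in $x$, and feasible instances of $\mathbb P_T$ have minimizers. The latter is automatic if the sets $X_i^f$ are closed. This regularity is implicit in the existence argument of [SHPB].

**Assumption 9 (Terminal control law).** There is a feedback $\kappa_f$ such that, for every mode $i$ and every $x\in X_i^f$, with $u=\kappa_f(x,i)$ and $x^+=f(x,u,i)$:

- (i) $(x,u)\in Y_i$, and $x^+\in X_j^f$ for all $j\in\mathcal C(i)$;
- (ii) $\ell(x,u,i)+\sum_jp_{ij}V_f(x^+,j)\le V_f(x,i)+\ell_s$.

### 3.1 Feasibility, performance and stability

The next result contains Proposition 16 and Theorem 20 of [SHPB], and a corrected form of their Theorem 17.

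**Theorem 10.** *Let Assumptions 1 and 9 hold, and let $\mathbb P_T(x_0,\theta_0)$ be feasible.*

1. *Problem $\mathbb P_T$ remains feasible, and $\mathbb E[S_T]-T\ell_s$ is bounded above.*
2. *If $\ell(\cdot,\cdot,i)$ is bounded on $Y_i$ and $V_f(\cdot,i)$ on $X_i^f$ for every $i$, then $\limsup_TS_T/T\le\ell_s$ almost surely, so $J\le\ell_s$.*
3. *If Assumption 7 holds, then $\sum_k\mathbb E\|x_k\|^2<\infty$.*

**Proof.** By (i), the sets $X_i^f$ are bounded. After adding a constant to $V_f$, we may therefore assume that $V_f(\cdot,i)\ge0$ on $X_i^f$. Averaging over $\theta_N$ shows that $\mathbb P_T$ is $\mathbb P_G$ with

$$
G(x,i)=\begin{cases}\sum_jp_{ij}V_f(x,j)&\text{if }x\in\bigcap_{j\in\mathcal C(i)}X_j^f,\\ \infty&\text{otherwise.}\end{cases}
$$

Suppose $G(x,i)<\infty$ and $j\in\mathcal C(i)$. By Assumption 9, the input $u=\kappa_f(x,j)$ is admissible and satisfies

$$
\ell(x,u,j)+G(f(x,u,j),j)\le V_f(x,j)+\ell_s.
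$$

Averaging over $j$ gives (4) with $g=\ell_s$. Proposition 4 and the estimates in the proofs of Theorems 5 and 8 now apply with this $G$. $\square$

Part 2 also fails without boundedness: take $X_i^f=\{0\}$, $V_f=0$ and $\kappa_f=0$ in Proposition 6.

### 3.2 Linearization-based design

It remains to recover Theorem 25 of [SHPB]. The construction and the perturbation idea are theirs, with a deterministic precedent in Amrit et al. (2011). We only shorten the verification.

Let $(0,0)$ be the common optimal steady state and let $\kappa_f(x,i)=K_ix$. Suppose that $\hat f_i(x)=f(x,K_ix,i)$ and $\bar\ell_i(x)=\ell(x,K_ix,i)-\ell_s$ have Lipschitz derivatives. Put $\Gamma_i=\nabla\hat f_i(0)$ and $q_i=\nabla\bar\ell_i(0)$, and let $\beta_i$ be a Lipschitz constant of $\nabla\bar\ell_i$.

Suppose also that the gains make $z_{k+1}=\Gamma_{\theta_k}z_k$ mean square stable. For a Markov jump linear system, this implies $\mathbb E\|z_k\|^2\le a\zeta^k\|z_0\|^2$ for some $a>0$ and $\zeta\in(0,1)$ (Costa et al., 2005, Theorem 3.9). So the following series converge, with $(z_0,\theta_0)=(x,i)$:

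$$
U(x,i)=\sum_{k\ge0}\mathbb E\big[q_{\theta_k}^\top z_k+\tfrac12\beta_{\theta_k}\|z_k\|^2\big],\qquad R(x,i)=\tfrac12\sum_{k\ge0}\mathbb E\|z_k\|^2.
$$

The terminal cost of [SHPB] is $V_f=U+\alpha R$.

**Theorem 11.** *Under these hypotheses there is $\delta>0$ such that, for all large $\alpha$, inequality (ii) of Assumption 9 holds whenever $\|x\|<\delta$. If the sets $X_i^f$ lie in this ball and satisfy (i), and Assumptions 1 and 7 hold, then the closed loop of $\mathbb P_T$ is mean square stable.*

**Proof.** Splitting off the first term of each series gives

$$
\sum_jp_{ij}U(\Gamma_ix,j)-U(x,i)=-q_i^\top x-\tfrac12\beta_i\|x\|^2,
$$

$$
\sum_jp_{ij}R(\Gamma_ix,j)-R(x,i)=-\tfrac12\|x\|^2.
$$

Replace $\Gamma_ix$ by $\hat f_i(x)=\Gamma_ix+O(\|x\|^2)$, and call the new left-hand sides $\mathcal LU$ and $\mathcal LR$. As $x\to0$, the first changes by $O(\|x\|^2)$, because $U(\cdot,j)$ is a polynomial. The second changes by $O(\|x\|^3)$, because $R(\cdot,j)$ is a quadratic form. Also $\bar\ell_i(x)=q_i^\top x+O(\|x\|^2)$.

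Hence there are $b,\delta>0$, independent of $\alpha$, such that for all $i$ and $\|x\|<\delta$,

$$
\mathcal LU+\bar\ell_i(x)\le b\|x\|^2,\qquad\mathcal LR\le-\tfrac14\|x\|^2.
$$

Any $\alpha\ge4b$ gives (ii). Stability follows from part 3 of Theorem 10. $\square$

## 4. Conclusions

A terminal cost that depends only on the mode reduces the performance theorem of [SHPB] to inequality (4). Under the original assumptions, this gives recursive feasibility and the bound on averaged expected costs. Under strict dissipativity with a quadratic margin, it also gives mean square stability. The pathwise bound holds almost surely when the costs are bounded on the constraint sets (Theorems 5 and 10), and it can fail when they are only lower semicontinuous (Proposition 6).

## References

Amrit, R., Rawlings, J.B., and Angeli, D. (2011). Economic optimization using model predictive control with a terminal cost. *Annual Reviews in Control*, 35(2).

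Angeli, D., Amrit, R., and Rawlings, J.B. (2012). On average performance and stability of economic model predictive control. *IEEE Trans. Automatic Control*, 57(7).

Azuma, K. (1967). Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19(3).

Chatterjee, D. and Lygeros, J. (2015). On stability and performance of stochastic predictive control techniques. *IEEE Trans. Automatic Control*, 60(2). See also arXiv:1304.2581.

Costa, O.L.V., Fragoso, M.D., and Marques, R.P. (2005). *Discrete-Time Markov Jump Linear Systems*. Springer.

Hernández-Lerma, O. and Lasserre, J.B. (1990). Error bounds for rolling horizon policies in discrete-time Markov control processes. *IEEE Trans. Automatic Control*, 35(10).

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. American Statistical Association*, 58.

Mandl, P. (1974). Estimation and control in Markov chains. *Advances in Applied Probability*, 6(1).

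Mayne, D.Q., Rawlings, J.B., Rao, C.V., and Scokaert, P.O.M. (2000). Constrained model predictive control: stability and optimality. *Automatica*, 36(6).

Odoni, A.R. (1969). On finding the maximal gain for Markov decision processes. *Operations Research*, 17(5).

Patrinos, P., Sopasakis, P., Sarimveis, H., and Bemporad, A. (2014). Stochastic model predictive control for constrained discrete-time Markovian switching systems. *Automatica*, 50(10).

Powell, W.B. (2007). *Approximate Dynamic Programming*. Wiley.

Schießl, J., Selder, H., Ou, R., Baumann, M.H., Faulwasser, T., and Grüne, L. (2025). Stability and performance of stochastic economic MPC – Stochastic characterization of the closed-loop asymptotics. arXiv:2510.19416.

Schießl, J., Ou, R., Baumann, M.H., Faulwasser, T., and Grüne, L. (2026). Closed-loop analysis of linear stochastic MPC with risk-averse constraints. arXiv:2604.11183.

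[SHPB] Sopasakis, P., Herceg, D., Patrinos, P., and Bemporad, A. (2016). Stochastic economic model predictive control for Markovian switching systems. arXiv:1610.10014. All statements and numbers cited refer to the arXiv text.
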